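# Fewer Audits Than Arms: What a Nearly Correct Proxy Is Worth in Adaptive Data Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A small proxy model is used to select training data so that a large target model can be evaluated less often. Yet bandit methods that correct a proxy of unknown bias audit each of the $K$ data groups, even when the proxy ranks all but one of them correctly. We show that the number of audits needed is governed by the number of misranked groups, not by $K$.

Target rewards are decreases of a validation loss, so the two evaluations that audit one update can instead audit a run of updates over many groups. We use the proxy ranking to design these runs. Suppose that $T$ rounds form $L$ stationary segments, that the proxy misranks at most $s$ groups in each, and that $B$ audits are allowed. Up to logarithmic factors, the minimax regret is linear when $B<sL$. Above this threshold, and capped at $T$, it is

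$$\sqrt{KT}+K\sqrt{T/B}\quad(L=1),\qquad \sqrt{KLT}+\frac{(KLT)^{2/3}}{B^{1/3}}+\frac{LT}{B}\quad(L\ge2).$$

The second rate is attained without knowing $s$ or $L$. For proxies that also make small errors on every group, we prove matching bounds with one additional term.

## 1 Introduction

Methods for choosing a training mixture often consult a small model in place of the large one [Xie et al., 2023]. Saadi et al. [2026] point out that the two models may rank the data differently. They describe the problem as a bandit in which the proxy reward is always visible and the target reward is seen only through a limited number of audits. This raises a basic question: how many audits does a mostly correct proxy save?

With audits of single rounds, it saves none in the worst case. One arm that the proxy underrates could be any of the $K$ arms, so all of them must be audited. Average regret $\varepsilon$ over $L$ stationary segments then requires order $KL/\varepsilon^2$ audits, just as if there were no proxy (Proposition 2).

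The application supplies more information than this model uses. In Saadi et al., the target model is trained on every block, and its reward is the decrease of its loss on a fixed validation set. An audit evaluates this loss before and after an update. The same two evaluations, placed further apart, give the total reward of all the updates between them. One audit can therefore *pool* many arms.

Pooling gives the proxy a different role. When the arms are sorted by proxy reward, their target rewards form a monotone sequence with a few outliers. A small number of sums determines such a sequence well enough to halve the range of rewards still in contention. For long horizons, $\tilde O(s)$ audits then suffice under stationarity and $\tilde O(L(s+1/\varepsilon))$ under change, where $s$ is the number of misranked arms.

**Contributions.**

- Under stationarity, we give a policy whose regret adapts to the unknown quality of the proxy. It has polylogarithmic regret for fixed gaps with $\tilde O(s)$ audits (Theorem 1).
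- Under change, we give a policy that respects a hard budget and needs neither the number of changes nor a minimum gap (Theorem 3). It reaches the full-feedback rate $\sqrt{KLT}$ with about $\sqrt{KLT}$ audits, where one-round audits need order $T$.
- We prove that every term of both bounds is necessary, even for policies that evaluate the target at arbitrary adaptive times (Theorems 2 and 4). The exponent $2/3$ comes from a trade-off between evaluations and exploratory pulls: ruling out $H$ possible changes requires their product to be of order $H^2$.

## 2 Related Work

**Bandits with a proxy.** Multi-fidelity bandits assume a known bound on the bias [Kandasamy et al., 2016]. The closest work, Saadi et al. [2026], removes this assumption by estimating a mismatch for each arm, and needs $B\ge K$. Its bound under change uses the number of changes and grows with $T/B$ and with the inverse squared gap. Ao et al. [2026], Ma et al. [2026], and Lee and Kosorok [2026] use a proxy to reduce variance or to choose which individual outcomes to acquire. Sparse differences between a proxy and a target were studied in regression by Bastani [2021].

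**Budgeted and aggregated feedback.** With $B$ one-round queries, the stationary rate is $T\sqrt{K/B}$ [Efroni et al., 2021]. Li and Li [2025] obtain $\tilde O(T(KV/B)^{1/3})$ under an unknown variation $V$, for sufficiently large budgets. Batched elimination [Gao et al., 2019] needs only per-arm sums, so it runs on $\tilde O(K)$ interval audits. Our concern is what happens below $K$, and under change. Feedback summed over arms also appears in Hanawal et al. [2015] and Rejwan and Mansour [2020], where an observation arrives at every round.

**Tools.** We combine phased elimination [Auer and Ortner, 2010] with CountSketch [Charikar et al., 2004], applied to Haar coefficients as in streaming algorithms [Cormode et al., 2006]. Random checks at several scales, tuned by the number of detected changes, come from Auer et al. [2019]. Priority for short checks is as in Wei and Luo [2021]. Our lower bounds use the hidden-window construction of Garivier and Moulines [2011] and the averaging argument for adaptive sensing of Arias-Castro et al. [2013]. We prove the versions that we need.

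## 3 Problem Formulation

**Two-fidelity feedback.** There are $K\ge2$ arms and $T\ge2$ rounds. Playing $A_t$ produces a proxy reward $Y_t$, which is observed, and a target reward $Z_t$, which is not.

**Assumption 1.** The mean vectors $p_t\in\mathbb R^K$ and $r_t\in[0,1]^K$ are fixed in advance. The pair $(p_t,r_t)$ is constant on each of at most $L\le T$ consecutive segments. Given the entire past and the controller's choices so far, $Y_t-p_t(A_t)$ and $Z_t-r_t(A_t)$ are centered and sub-Gaussian with known parameters $\sigma_p\ge0$ and $1$.

**Audits and budget.** An *audit* is opened before some round and closed after the same or a later round. On closing, it reveals the sum of $Z_t$ over these rounds. At most $B\ge1$ audits may be opened. Our lower bounds allow more: the controller may read the running total $\sum_{t'\le t}Z_{t'}$ at any $2B$ adaptively chosen times, which we call *evaluations*.

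**Quality of the proxy.** Let $\mathcal F$ be the set of nondecreasing $f:\mathbb R\to\mathbb R$ with $\sigma_p|f(x)-f(y)|\le|x-y|$. The slope condition says that a target gap is at least as visible through the proxy, relative to the noise. It is vacuous when $\sigma_p=0$.

The proxy *misranks at most $s$ arms* if, for some $f\in\mathcal F$, we have $r(k)=f(p(k))$ for all but $s$ arms. For a noiseless proxy and no ties, this means that the two rankings agree after deleting $s$ arms. More generally, for real $s>0$, define

$$\psi_s(p,r)=\min_{f\in\mathcal F}\ \min_{|H|\le s}\Big(\frac1s\sum_{k\notin H}\big(r(k)-f(p(k))\big)^2\Big)^{1/2}.$$

The minimum exists because the vectors $f\circ p$ form a closed polyhedron. The quantity $\psi_s$ is nonincreasing in $s$ and vanishes when at most $s$ arms are misranked. In particular, it vanishes for every proxy when $s\ge K$. The controller knows neither $f$ nor $H$, and both may differ across segments.

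A *profile* is a vector $a$ with $1=a_1\ge\dots\ge a_K\ge0$. An environment *has profile $a$* if, on each segment and for some $f\in\mathcal F$, the $i$-th largest of the errors $|r(k)-f(p(k))|$ is at most $a_i$ for every $i$. The convention $a_1=1$ allows the proxy to be entirely wrong about at least one arm. In such an environment,

$$\psi_s(p_t,r_t)\le\psi_s(a):=\Big(\frac1s\sum_{i>s}a_i^2\Big)^{1/2}.$$

**Objective.** Let $\Delta_t(k)=\max_{k'}r_t(k')-r_t(k)$ and $R_T=\sum_t\Delta_t(A_t)$. We write $R^\star_L(a)$ for the minimax value of $\mathbb E[R_T]$ over environments with profile $a$ and at most $L$ segments.

Throughout, $c$ and $C$ are positive universal constants. We let $\ell$ be the smallest odd integer with $\ell\ge50\log(KT)$, and we set

$$b=B/(25\ell^4).$$

The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\ell$.

## 4 Pooled-Audit Bandits

The policies have two parameters: a power of two $m\ge(32\ell)^2$, which limits the number of pools, and a real number $g\ge\max\{1,K/m\}$, which limits their size. They work at levels $j=0,1,\dots$, with

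$$\varepsilon_j=2^{-j},\qquad\theta_j=\frac{\varepsilon_j}{64\ell},\qquad n_j=4^j\lceil2^{18}\ell^4g\rceil .$$

These choices ensure that

$$2\ell\sqrt{g/n_j}\le\theta_j/4.\tag{1}$$

### 4.1 Proxy-Sorted Contrasts

Let $\mathcal A$ be a set of arms with proxy estimates $q$, and let $N$ be the least power of two with $N\ge|\mathcal A|$. Form a list $k_1,\dots,k_N$, sorted by increasing $q$, in which each arm of $\mathcal A$ occurs once or twice.

For $h=1,\dots,\log_2N$, cut the list into $N_h=N/2^h$ consecutive *nodes* of length $2^h$. Note that $N_h<K$. For a node $I$ of height $h$, with left half $I^-$ and right half $I^+$, define

$$d_I(x)=2^{-h}\Big(\sum_{i\in I^+}x(k_i)-\sum_{i\in I^-}x(k_i)\Big).$$

Let $\chi_I(i)=\pm1$ for $i\in I^\pm$, and let $\bar x$ be the average of $x$ over the list. Telescoping the averages over the nodes that contain $i$ gives

$$x(k_i)=\bar x+\sum_{I\ni i}\chi_I(i)\,d_I(x).\tag{2}$$

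Any signed sum $\sum_{I\in G}\pm d_I(r)$ over nodes of one height $h$ can be *measured at level $j$* with two audits. During the first, play each list position that has a positive coefficient $n_j$ times. During the second, do the same for the negative coefficients. Subtract the two totals and divide by $2^hn_j$.

### 4.2 Pooled Elimination

Let $\mathcal A_0=[K]$. The *record* of level $j$ is built as follows.

1. Play each arm of $\mathcal A_j$ for $n_j$ rounds. Let $q$ be the proxy averages, and form the sorted list.
2. For each height $h$, draw $\ell$ independent *layers*. A layer consists of a uniformly random partition of the $N_h$ nodes into $\min\{m,N_h\}$ *pools* of equal size, and of independent uniform signs $\xi_I$.
3. For each pool $G$ of each layer, measure $\phi_G(r)=\sum_{I\in G}\xi_Id_I(r)$. Call the result $y_G$.
4. Let $\hat d_I$ be the median of $\xi_Iy_G$ over the $\ell$ pools that contain $I$. For an arm $k$ with first position $i$, let $\hat r(k)=\sum_{I\ni i}\chi_I(i)\hat d_I$.
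5. Set $\mathcal A_{j+1}=\{k\in\mathcal A_j:\hat r(k)\ge\max_{\mathcal A_j}\hat r-\varepsilon_j/4\}$.

Each pool has at most $g$ nodes. A record uses at most $2\ell^2m$ audits and plays each arm at most $3\ell^2n_j$ times.

The stationary policy, **Pooled-Elim**, builds records of levels $0,1,2,\dots$ until the horizon. It takes $g=1+K/b$ and lets $m$ be the least power of two with $m\ge b$.

### 4.3 Checks

Testing a record takes fewer audits than building it. Let $w$ be a power of two with $K/g\le w\le m$. In each layer, group the pools into $\min\{w,N_h\}$ *bundles* of equal size. A bundle has at most $g$ nodes.

A *check* of the level-$j$ record starts by drawing a fresh uniform sign $\eta_G$ for every pool. It plays each arm of $\mathcal A_j$ for $n_j$ rounds to obtain new proxy averages $q'$. Using the list of the record, it then measures $\sum_{G\in U}\eta_G\phi_G(r)$ for every bundle $U$, with result $y'_U$. On finishing, it raises an *alarm* if, for some $k$ or some $U$,

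$$|q'(k)-q(k)|>\frac{\sigma_p\theta_j}{2\sqrt g}\qquad\text{or}\qquad\Big|y'_U-\sum_{G\in U}\eta_Gy_G\Big|>\frac{\theta_j}2 .$$

A check uses at most $2\ell^2w$ audits. With $u=3\ell^2Kn_0$, a record or check of level $j$ takes at most $4^ju$ rounds.

### 4.4 Audit Scheduling

Define

$$\mathcal R_b(x)=\sqrt{KxT}+(KxT)^{2/3}b^{-1/3}+xT/b .$$

The policy **Pooled-Track** runs in stages, with guesses $\hat L=1,2,4,\dots$ for the number of segments. Let $\hat R=\mathcal R_b(\hat L)$. The stage is *idle* if $\hat R>T/2$ or $b/\hat L<(32\ell)^2$. Otherwise, set

$$g=\frac{\hat R^2}{K\hat LT}\ge1,\qquad J=\lceil\log_2(T/\hat R)\rceil,\qquad\lambda=2^{-J}.$$

Let $m$ and $w$ be the least elements of $\{1,2,4,\dots\}$ with $m\ge b/\hat L$ and $w\ge K/g$. The last two terms of $\hat R$ give

$$\frac{\hat LT}{\hat R}\le b,\qquad\frac Kg\cdot\frac{\hat LT}{\hat R}=\frac{(K\hat LT)^2}{\hat R^3}\le b.\tag{3}$$

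Since $\hat R\le T$, it follows that $K/g\le b/\hat L$. Hence $w\le m$ and $g\ge K/m$, as required.

For each $j<J$, cut time, starting from round 1, into level-$j$ *windows* of length $2\cdot4^ju$. Each window is *selected* at its start, independently, with probability $\pi_j=\lambda2^{j-1}\le1/4$.

> **Algorithm 1: one stage of Pooled-Track**
>
> If the stage is idle, play arm 1 until round $T$. Otherwise start with no records, and at each round:
>
> 1. Drop any check whose window has ended. For each selected level-$j$ window that starts now, launch a check if the level-$j$ record is complete.
> 2. Give the round to the unfinished check of lowest level. If there is none, give it to the first incomplete record of level below $J$. If there is none, play any arm of $\mathcal A_J$.
> 3. On an alarm, discard all records and checks. End the stage at its $\hat L$-th alarm.

An interrupted audit is closed and later continued by a new audit, and the totals are added. Each launch of a check causes at most one interruption. If the policy would open audit number $B+1$, it plays arm 1 for the remaining rounds instead.

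## 5 Analysis

All proofs are in Appendix A. A complete level-$j$ record is *accurate* for $(p,r)$ if

$$|q(k)-p(k)|\le\sigma_p\theta_j/\sqrt g\ \text{ for all }k\in\mathcal A_j,\qquad|y_G-\phi_G(r)|\le\theta_j\ \text{ for all pools }G.$$

Otherwise it is *stale*. This definition does not refer to when the record was built, so it also covers records built across a change.

**Lemma 1 (Decoding).** Fix $(p,r)$, and condition on everything that precedes Step 2 of a level-$j$ record. Let $\rho=\max_{\mathcal A_j}r-\min_{\mathcal A_j}r$. With probability at least $1-2Ke^{-\ell/8}$, the layers are such that any values $(y_G)$ that make the record accurate for $(p,r)$ give

$$\max_{k\in\mathcal A_j}|\hat r(k)-r(k)+\bar r|\le\ell\Big(4\theta_j+\psi_{m/16}(p,r)+\frac{2\rho}{\sqrt m}\Big).$$

The unknown map $f$ is responsible only for the last term. That term is a small fraction of the current range $\rho$, so it shrinks as arms are eliminated.

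**Proposition 1 (Validity).** For Pooled-Elim, and for Pooled-Track run without its budget cap, the following holds with probability at least $1-1/T$. For all $t$ and $j$, if the current records of levels $0,\dots,j-1$ are accurate for $(p_t,r_t)$, then every $k\in\mathcal A_j$ satisfies

$$\Delta_t(k)\le\varepsilon_j+3\ell^2\psi_{m/16}(p_t,r_t).$$

### 5.1 Stationary Case

Let $L=1$. Write $\Delta_k$ for the gap of arm $k$ and $N_T(k)$ for its number of pulls.

**Theorem 1 (Pooled-Elim).** Let $b\ge(32\ell)^2$ and $\psi=\psi_{b/16}(p,r)$. Pooled-Elim uses at most $B$ audits. With probability at least $1-1/T$, every arm with $\Delta_k>6\ell^2\psi$ satisfies $N_T(k)\le C\ell^6(1+K/b)/\Delta_k^2$. Moreover,

$$\mathbb E[R_T]\le C\ell^3\big(\sqrt{KT}+K\sqrt{T/b}\big)+6\ell^2T\psi .$$

When at most $s$ arms are misranked, $\tilde O(s)$ audits give polylogarithmic regret for fixed gaps, and this budget does not depend on the gaps. The lower bound of order $1/\Delta^2$ audits in Saadi et al. [2026] concerns one-round audits and does not apply.

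**Theorem 2 (Lower bound under stationarity).** For every profile $a$,

$$R^\star_1(a)\ge c\min\Big\{T,\ \sqrt{KT}+K\sqrt{T/B}+\frac{T}{\sqrt\ell}\,\psi_{C\ell B}(a)\Big\}.$$

### 5.2 Piecewise-Stationary Case

**Theorem 3 (Pooled-Track).** Pooled-Track takes only $K,T,B,\sigma_p$ as inputs and uses at most $B$ audits. In every environment satisfying Assumption 1,

$$\mathbb E[R_T]\le C\ell^8\,\mathcal R_b(L)+3\ell^2\sum_{t=1}^T\psi_{b/(16L)}(p_t,r_t).$$

**Theorem 4 (Lower bound under change).** For every profile $a$ and $2\le L\le T$,

$$R^\star_L(a)\ge c\min\Big\{T,\ \sqrt{KLT}+\frac{(KLT)^{2/3}}{B^{1/3}}+\frac{LT}B+\frac T{\sqrt\ell}\,\psi_{C\ell B/L}(a)\Big\}.$$

The upper and lower bounds differ only by powers of $\ell$, in the regret and in the index of $\psi$. In this sense one policy is minimax optimal for every profile and every $L\ge2$ at once.

**Corollary 1 (Misranked arms).** Suppose that the proxy misranks at most $s$ arms on each segment, where $1\le s\le K$. If $B\le c\,sL/\ell^2$, the minimax regret is $\Theta(T)$. If $B\ge C\ell^6sL$, it is

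$$\tilde\Theta\big(\min\{T,\sqrt{KT}+K\sqrt{T/B}\}\big)\ \text{ for }L=1,\qquad\tilde\Theta\big(\min\{T,\mathcal R_B(L)\}\big)\ \text{ for }L\ge2.$$

For comparison, the usual lower bound for budgeted feedback survives a nearly perfect proxy.

**Proposition 2 (One-round audits).** If each audit reveals only one reward $Z_t$, the minimax regret is at least $c\min\{T,T\sqrt{KL/B}\}$, even for a noiseless proxy that misranks at most one arm.

Both ingredients are thus needed to go below $KL$ audits. Proposition 2 shows that the proxy does not suffice with one-round audits. Corollary 1 with $s=K$ shows that pooling does not suffice with an arbitrary proxy.

### 5.3 A Map of Regimes

For $L\ge2$ and $T\ge KL$, Corollary 1 gives four regimes. The table omits logarithms and the cap at $T$.

| Budget | Minimax regret | Limiting task |
|---|---|---|
| $B<sL$ | $T$ | finding the misranked arms |
| $sL<B<\sqrt{LT}/K$ | $LT/B$ | checking often enough |
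| $\max\{sL,\sqrt{LT}/K\}<B<\sqrt{KLT}$ | $(KLT)^{2/3}B^{-1/3}$ | seeing one arm inside a pool |
| $B>\sqrt{KLT}$ | $\sqrt{KLT}$ | ordinary exploration |

Dense errors enter through $\psi$. Suppose that the proxy also errs by up to $\delta$ on every arm. For $1\le B/L\le K/2$, this adds a term of order $\delta\,T\sqrt{KL/B}$, which is $\delta$ times the rate of Proposition 2. The term disappears once $B/L$ exceeds $K$ by a polylogarithmic factor.

## 6 Limitations and Conclusion

**Limitations.** Pooling requires target rewards that are increments of a quantity one can evaluate, such as a validation loss. It does not apply when an audit buys a single human label. As in Saadi et al. [2026], the means do not react to past actions, and changes are abrupt. Our constants and logarithmic factors are large and have not been optimized. We report no experiments, and the results do not establish a gain for small libraries such as $K=8$.

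**Conclusion.** Up to logarithmic factors, the number of target evaluations needed per segment is the number of arms that the proxy misranks. Beyond that threshold, the trade-off between evaluations and regret is given by Theorems 1–4. An optimal schedule spends a burst of audits after each detected change and spreads cheaper pooled checks over the rest of training.

## A Proofs

### A.1 Proof of Lemma 1

We may assume that $q$ satisfies the first accuracy condition, since otherwise there is nothing to prove. Let $s=m/16$, and let $f,H$ attain $\psi=\psi_s(p,r)$. Clip $f$ to $[\min_{\mathcal A_j}r,\max_{\mathcal A_j}r]$. It stays in $\mathcal F$, and no error on $\mathcal A_j$ increases.

On $\mathcal A_j$, let $e=f\circ p-f\circ q$ and $v=(r-f\circ p)\mathbf 1_{H^c}$. Then $r=f\circ q+e+v$ outside $H$, and $\|v\|_2\le\sqrt s\,\psi$. Also $\|e\|_\infty\le\theta_j/\sqrt g$. This follows from the slope condition if $\sigma_p>0$, and from $q=p$ if $\sigma_p=0$.

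*One height.* Fix $h$. Call a node *heavy* if it contains an arm of $H$, and *light* otherwise. At most $2s$ nodes are heavy.

Since $f\circ q$ is nondecreasing along the list and has range at most $\rho$, we have $\sum_I|d_I(f\circ q)|\le\rho/2$. For any $x$, Cauchy–Schwarz gives $\sum_Id_I(x)^2\le2^{-h}\sum_ix(k_i)^2\le\|x\|_2^2$. Therefore

$$\Big(\sum_{I\text{ light}}d_I(r)^2\Big)^{1/2}\le\Sigma:=\frac\rho2+\theta_j\sqrt{K/g}+\sqrt s\,\psi .$$

*One layer.* Fix a node $I$, and let $G$ be its pool. Then

$$\xi_I\phi_G(r)-d_I(r)=\sum_{I'\in G\setminus\{I\}}\xi_I\xi_{I'}d_{I'}(r).$$

Each other node lies in $G$ with probability at most $1/m$. The sum thus contains a heavy node with probability at most $2s/m=1/8$. Its light part has second moment at most $\Sigma^2/m$, so it exceeds $3\Sigma/\sqrt m$ in absolute value with probability at most $1/9$. With probability at least $3/4$, the whole sum is at most $3\Sigma/\sqrt m$ in absolute value.

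*The median.* By Hoeffding's inequality, this holds in more than half of the $\ell$ layers, except with probability $e^{-\ell/8}$. There are fewer than $2K$ nodes over all heights. Outside the union of their failure events, accuracy and $K\le gm$ give

$$|\hat d_I-d_I(r)|\le\theta_j+3\Sigma/\sqrt m\le4\theta_j+\psi+2\rho/\sqrt m .$$

Summing over the at most $\ell$ nodes in (2) proves the lemma. ∎

### A.2 Proof of Proposition 1

Every level that occurs satisfies $j+1\le\ell$, because a level-$j$ record takes at least $4^j$ rounds. Pooled-Track has at most $\ell$ stages, because the stage with guess $\hat L$ follows $\hat L-1$ alarms. The parameters of each stage are deterministic. We toss the coins of all its windows that start by round $T$, whether or not the stage is running.

*The good event.* The *noise* of a proxy average or of a measurement is the value obtained by replacing each reward with its deviation from its mean. Let $\zeta_G$ be the noise of $y_G$. Let $\mathcal E$ be the event on which the following hold.

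- **(a)** The conclusion of Lemma 1 holds for every record and every pair $(p_t,r_t)$.
- **(b)** At each level $j$, every completed proxy average has noise at most $\sigma_p\sqrt{2\ell/n_j}$ in absolute value. Every completed measurement over $x$ nodes has noise at most $\sqrt{2\ell x/n_j}$.
- **(c)** In every check, every bundle satisfies $|\sum_{G\in U}\eta_G\zeta_G|\le(2\ell\sum_{G\in U}\zeta_G^2)^{1/2}$.
- **(d)** Every non-idle stage has at most $\lambda T/u+2\ell$ selected windows.

There are at most $T$ records, and the means are fixed in advance. So (a) fails with probability at most $2KT^2e^{-\ell/8}$.

Each noise in (b) is a martingale sum with predictable coefficients, even if it is interrupted. Its variance parameter is at most $\sigma_p^2/n_j$ or $x/n_j$, respectively. At most $T$ such sums are started, so (b) fails with probability at most $2Te^{-\ell}$.

There are at most $\ell T$ checks, each with at most $2K\ell$ bundles. By Hoeffding's inequality for the fresh signs, (c) fails with probability at most $4K\ell^2Te^{-\ell}$.

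The number $X$ of selected windows of a stage satisfies

$$\mathbb EX\le\sum_{j<J}\pi_j\Big(\frac T{2\cdot4^ju}+1\Big)\le\frac{\lambda T}{2u}+\frac12 .$$

Since $\mathbb Ee^X\le e^{2\mathbb EX}$, we have $\mathbb P(X>2\mathbb EX+\ell)\le e^{-\ell}$. So (d) fails with probability at most $\ell e^{-\ell}$.

As $\ell\ge50\log(KT)$, these four probabilities sum to at most $1/T$. Pools and bundles have at most $g$ nodes, so (1) gives, on $\mathcal E$,

$$|\text{proxy noise}|\le\frac{\sigma_p\theta_j}{4\sqrt g},\qquad|\text{measurement noise}|\le\frac{\theta_j}4,\qquad\Big|\sum_{G\in U}\eta_G\zeta_G\Big|\le\frac{\theta_j}4.\tag{4}$$

*Elimination.* Work on $\mathcal E$, and put $r=r_t$ and $\psi=\psi_{m/16}(p_t,r_t)$. Let $\rho_i$ be the range of $r$ on $\mathcal A_i$. We show by induction that $\rho_i\le\varepsilon_i+3\ell\psi$ for $i\le j$. This is true for $i=0$.

Suppose it holds for some $i<j$, and let $\delta_i$ be the decoding error in Lemma 1. Since $m\ge(32\ell)^2$,

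$$2\delta_i\le2\Big(\frac{\varepsilon_i}{16}+\ell\psi+\frac{\rho_i}{16}\Big)\le\frac{\varepsilon_i}4+3\ell\psi .$$

Step 5 then gives $\rho_{i+1}\le\varepsilon_i/4+2\delta_i\le\varepsilon_{i+1}+3\ell\psi$.

If a best arm of $\mathcal A_i$ is eliminated, the maximizer of $\hat r$ survives and is worse by at most $2\delta_i-\varepsilon_i/4\le3\ell\psi$. So the best surviving mean falls by at most $3\ell\psi$ per level. Every arm of $\mathcal A_j$ therefore has gap at most $\rho_j+3j\ell\psi\le\varepsilon_j+3\ell^2\psi$. ∎

### A.3 Proof of Theorem 1

The policy uses at most $\ell\cdot2\ell^2m\le4\ell^3b\le B$ audits. On $\mathcal E$, every complete record is accurate by (4).

Let $\Delta_k>6\ell^2\psi$. By Proposition 1, $k\in\mathcal A_j$ implies $\varepsilon_j\ge\Delta_k/2$. Hence

$$N_T(k)\le3\ell^2n_0\sum_{j:\,4^j\le4/\Delta_k^2}4^j\le\frac{16\ell^2n_0}{\Delta_k^2}.$$

For these arms, $\Delta_kN_T(k)\le4\ell\sqrt{n_0N_T(k)}$, and the sum is at most $4\ell\sqrt{n_0KT}$. The other arms contribute at most $6\ell^2T\psi$. The complement of $\mathcal E$ contributes at most $1$ in expectation. Finally, $n_0\le C\ell^4(1+K/b)$. ∎

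### A.4 Proof of Theorem 3

We analyze the policy without its cap and show that, on $\mathcal E$, it uses at most $B$ audits. The capped policy then agrees with it on $\mathcal E$, and the complement adds at most $1$ to the expected regret.

*Step 1 (budget).* A non-idle stage starts at most $\hat L$ records per level. They use at most $\hat L\cdot\ell\cdot2\ell^2m\le4\ell^3b$ audits.

Each check costs at most $3\ell^2w$ audits, including the interruption it causes. Since $u\ge gK$ and $\lambda T\le\hat R$, we have $\lambda T/u\le\hat LT/\hat R$. With $w\le1+2K/g$, (3) gives $w\lambda T/u\le3b$. Also $w\le m\le2b$. By (d), the checks use at most $3\ell^2(3b+4\ell b)\le21\ell^3b$ audits.

The total over all stages is at most $25\ell^4b=B$.

*Step 2 (no false alarms).* The alarms cut time into disjoint episodes. If an episode lies in one segment, (4) shows that neither alarm condition can hold in it. So each episode that ends in an alarm contains a change. On $\mathcal E$ there are thus at most $L-1$ alarms, and every stage that is reached has $\hat L\le L$.

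If such a stage is idle, then $T\le(32\ell)^2\mathcal R_b(L)$ and the theorem is trivial. From now on, fix a non-idle stage with $\hat L\le L$.

*Step 3 (regret of one round).* Let $j_t$ be the level of the record or check that receives round $t$, with $j_t=J$ if there is none. Then $A_t\in\mathcal A_{j_t}$. Let $S_j$ be the set of rounds $t$ of the stage at whose start the level-$j$ record is complete and stale for $(p_t,r_t)$.

The sets $\mathcal A_j$ are nested. Apply Proposition 1 at the lowest stale level below $j_t$, or at $j_t$ if there is none. On $\mathcal E$, this gives

$$\Delta_t(A_t)\le\varepsilon_{j_t}+\sum_{j<J}\varepsilon_j\mathbf 1\{t\in S_j\}+3\ell^2\psi_{b/(16L)}(p_t,r_t).\tag{5}$$

Consider the first term. Records contribute at most $\hat L\sum_{j<J}2^ju\le\hat Lu/\lambda$. Checks of level $j$ run only in selected windows, so they contribute at most $\varepsilon_j\pi_jT=\lambda T/2$ in expectation. Rounds with $j_t=J$ contribute at most $\lambda T$.

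*Step 4 (stale records are detected).* Fix $j<J$. Call a level-$j$ window $W$ *exposed* if it lies within one segment and its first round is in $S_j$. This is determined before $W$ starts. Call an exposed window *successful* if:

1. it is selected;
2. the selected lower-level windows inside it have total length at most $|W|$;
3. the proxy part of the record is stale, or the signs of the check satisfy $|\sum_{G\in U}\eta_G(y_G-\phi_G(r))|>\theta_j$ for some bundle $U$, where $r$ is the target mean on $W$.

The total length in condition 2 has mean $\sum_{i<j}\pi_i|W|\le|W|/4$. So condition 2 has probability at least $3/4$.

For condition 3, if the proxy part is not stale, then some pool $G_0$ has $|y_{G_0}-\phi_{G_0}(r)|>\theta_j$. Given the other signs, at least one of the two values of $\eta_{G_0}$ makes the sum over its bundle at least this large.

These random choices are independent of one another and of the past. An exposed window is therefore successful with conditional probability at least $\pi_j/3$.

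On $\mathcal E$, every successful window contains an alarm of this stage. Indeed, a check takes at most half of its own window, so lower-level checks take at most $|W|/2$ rounds. Unless another alarm comes first, the level-$j$ check finishes, and condition 3 and (4) force its alarm.

There are thus at most $\hat L$ successful windows on $\mathcal E$, and at most $T$ in any case. It follows that

$$\mathbb E[\#\text{exposed windows}]\le\frac3{\pi_j}\big(\hat L+T\,\mathbb P(\mathcal E^c)\big)\le\frac{6\hat L}{\pi_j}.$$

*Step 5 (cost of stale records).* A window that meets $S_j$ and is not exposed must contain a change, extend past $T$, or contain the completion of a level-$j$ record of this stage. There are at most $L+\hat L\le2L$ such windows. Using $\min\{x,y\}\le\sqrt{xy}$ and $|W|=2\cdot4^ju$,

$$\varepsilon_j\,\mathbb E|S_j|\le\varepsilon_j\min\{T,2L|W|\}+\varepsilon_j|W|\frac{6\hat L}{\pi_j}\le2\sqrt{uLT}+\frac{24\hat Lu}\lambda .$$

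*Step 6 (conclusion).* The first two terms of (5) contribute at most

$$C\ell\big(\lambda T+\hat Lu/\lambda+\sqrt{uLT}\big)$$

to the expected regret of the stage. We have $\hat R/2\le\lambda T\le\hat R$ and $u\le C\ell^6\hat R^2/(\hat LT)$. The contribution is therefore at most $C\ell^7\hat R\sqrt{L/\hat L}$. Since $\mathcal R_b(x)/\sqrt x$ is nondecreasing, this is at most $C\ell^7\mathcal R_b(L)$. Summing over at most $\ell$ stages and adding the last term of (5) proves the theorem. ∎

### A.5 Proofs of Theorems 2 and 4

It suffices to prove each term, capped at $T$, separately. We use the following change of measure.

**Lemma 2.** A controller has a random seed and makes a bounded, adaptively chosen number $Q$ of observations $X_i$. Given the past, $X_i$ has law $\mathcal N(0,1)$ under $\mathbb P_0$. Under $\mathbb P_\nu$, for $\nu$ in a finite set $\mathcal H$, it has law $\mathcal N(\mu_{\nu,i},1)$, where $\mu_{\nu,i}$ is predictable. Let $V_\nu=\sum_{i\le Q}\mu_{\nu,i}^2$, and let $F_\nu$ be events determined by the seed and the observations. If $\mathbb P_0(F_\nu,\,V_\nu\le1)$ has average at least $1/4$ over $\mathcal H$, then $\mathbb P_\nu(F_\nu)$ has average at least $1/44$.

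*Proof.* The likelihood ratio is $\Lambda=e^{S-V_\nu/2}$, with $S=\sum_i\mu_{\nu,i}X_i$. Since $\mathbb E_0e^{-S-V_\nu/2}=1$, we have $\mathbb E_0[\Lambda^{-1}\mathbf 1\{V_\nu\le1\}]\le e$. Cauchy–Schwarz gives $\mathbb P_0(F_\nu,V_\nu\le1)^2\le e\,\mathbb P_\nu(F_\nu)$. Average over $\nu$, and use Jensen's inequality and $16e<44$. ∎

**Reduction to one epoch.** Take $M=\max\{1,\lfloor L/2\rfloor\}\ge L/3$ epochs of $\tau=\lfloor T/M\rfloor$ rounds. Any leftover rounds keep the last means. Independently in each epoch, the environment follows a null instance with probability $1/2$, and otherwise a uniformly chosen alternative. Each instance below has at most two segments, and those used for $L=1$ have one. The proxy is noiseless and the same in all instances of a construction.

At the start of each epoch, reveal the whole past to the controller and treat it as part of the seed. At least half of the epochs contain at most $4B/M$ evaluations in expectation. In such an epoch, the number $Q$ of evaluations satisfies

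$$\mathbb E_0Q\le\bar Q:=8B/M$$

under the null. We bound the expected regret of such an epoch from below and multiply by $M/2$.

**One hidden arm.** Fix $\Delta\le1/2$ and an integer $1\le n\le\tau$. Starting from the first round of the epoch, take $n$ consecutive windows of length $d=\lfloor\tau/n\rfloor$. The target noise is i.i.d. standard Gaussian.

Under the null, arm 1 has target mean $\Delta$ and all other arms have mean $0$. The proxy means are $1+\sigma_p$ times these values. The alternative $\nu=(W,k)$, with $k\ne1$, raises the target mean of arm $k$ to $2\Delta$ from the start of window $W$ to the end of the epoch. Taking $f(x)=x/(1+\sigma_p)$ shows that these instances have every profile $a$. There are $|\mathcal H|=n(K-1)\ge nK/2$ alternatives.

Let $D$ be the number of pulls of arms other than 1 in the epoch. If $\mathbb E_0D>d/8$, the null regret exceeds $\Delta d/8$. So assume that $\mathbb E_0D\le d/8$.

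Let $F_\nu$ be the event that $k$ is played at most $d/2$ times in $W$. On this event, the regret under $\nu$ is at least $\Delta d/2$. At most $2D/d$ of these events fail, so the expected number of failures under the null is at most $1/4$.

The evaluations reveal sums over consecutive intervals $E_1,\dots,E_Q$. Nothing new is observed within an interval, so its length and its arms are determined by the seed and the earlier sums. Center each sum by its null mean and divide by $\sqrt{|E_i|}$ to obtain $X_i$.

Let $D_i\le|E_i|$ count the pulls of arms other than 1 in $E_i$, and let $D_{\nu,i}$ count the pulls of $k$ in $E_i\cap W$. If $E_i$ ends by the end of $W$, the mean of $X_i$ under $\nu$ is

$$\mu_{\nu,i}=2\Delta D_{\nu,i}/\sqrt{|E_i|}.$$

Later observations do not affect $F_\nu$, so we may set their shifts to zero. Since $\sum_\nu D_{\nu,i}\le D_i$, every run satisfies

$$\sum_\nu V_\nu\le4\Delta^2D,\qquad\sum_\nu\sqrt{V_\nu}\le\sum_{\nu,i}\mu_{\nu,i}\le2\Delta\sum_i\sqrt{D_i}\le2\Delta\sqrt{QD}.\tag{6}$$

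Moreover, $V_\nu>0$ requires an evaluation inside $W$, which holds for at most $(K-1)Q$ alternatives. Each of these three quantities bounds the number of $\nu$ with $V_\nu>1$. Taking expectations, with Cauchy–Schwarz for the second,

$$\mathbb E_0\#\{\nu:V_\nu>1\}\le\min\Big\{\frac{\Delta^2d}2,\ \Delta\sqrt{\bar Qd/2},\ (K-1)\bar Q\Big\}.$$

This is at most $|\mathcal H|/2$ whenever

$$2\Delta^2\tau\le n^2K,\qquad\text{or}\qquad8\Delta^2\bar Q\tau\le n^3K^2,\qquad\text{or}\qquad2\bar Q\le n.$$

In that case Lemma 2 applies, and the regret of the epoch is at least $c\Delta\tau/n$. We make four choices.

| $n$ | $\Delta$ | Total regret, up to a constant and capped at $T$ |
|---|---|---|
| $1$ | $\min\{1/2,\sqrt{K/(2\tau)}\}$ | $\sqrt{KLT}$ |
| $1$ | $\min\{1/2,K/\sqrt{8\bar Q\tau}\}$ | $K\sqrt{T/B}$, for $L=1$ |
| $\lceil(2\bar Q\tau/K^2)^{1/3}\rceil$ | $1/2$ | $(KLT)^{2/3}B^{-1/3}$, for $L\ge2$ |
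| $\lceil2\bar Q\rceil$ | $1/2$ | $LT/B$, for $L\ge2$ |

If $n>\tau$ in either of the last two rows, the claimed bound is $O(1)$ per epoch and follows from the first row.

**One hidden arm among small errors.** It remains to prove the term in $\psi$. We may assume $B\ge L$, since otherwise the last row already gives regret $cT$. Then $\bar Q\ge8$.

Let $s=128\ell\bar Q\le3072\,\ell B/L$, and assume $\psi_s(a)>0$. Choose $j>s$ that maximizes $ja_j^2$. Then $s\,\psi_s(a)^2\le ja_j^2\sum_{i\le K}1/i\le\ell ja_j^2$. Set

$$\Delta=\frac14\min\Big\{1,\frac{\psi_s(a)}{\sqrt\ell}\Big\},\qquad\alpha=\frac\Delta4\sqrt{\frac sj}\le\min\Big\{a_j,\frac\Delta4\Big\},\qquad\sigma=\frac\alpha{\sqrt\ell}.$$

The proxy is constant and all rewards are noiseless. Let $\gamma$ have independent $\mathcal N(0,\sigma^2)$ entries on the first $j$ arms and zeros elsewhere. Under the null, $r=\frac12\mathbf 1+\gamma$. The alternative $\nu\in[j]$ adds $\Delta$ to arm $\nu$.

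In the actual environment, we replace $\gamma$ by $0$ if $\|\gamma\|_\infty>\alpha$. This has probability at most $2Ke^{-\ell/2}\le1/(100T)$. The resulting means lie in $[0,1]$ and have profile $a$, with $f\equiv1/2$. Under alternative $\nu$, arm $\nu$ is best by at least $\Delta/2$.

We apply Lemma 2 to the laws without this replacement in the current epoch. We may assume $Q\le T$, so these laws satisfy $\mathbb E_0Q\le2\bar Q$.

Each evaluation reveals one adaptively chosen linear functional of the first $j$ coordinates of $r$. Discard the redundant functionals and orthonormalize the others as $v_1,v_2,\dots$. By rotational invariance, $X_i=\langle v_i,r-\frac12\mathbf 1\rangle/\sigma$ is conditionally standard normal under the null. Under $\nu$, it is shifted by $\Delta v_i(\nu)/\sigma$. Hence

$$\mathbb E_0\sum_\nu V_\nu\le\frac{\Delta^2}{\sigma^2}\,2\bar Q=\frac{32\ell j\bar Q}s=\frac j4 .$$

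Let $F_\nu$ be the event that arm $\nu$ is played at most $\tau/2$ times. It fails for at most one of the $j\ge2$ alternatives, so Lemma 2 applies. After the replacement is restored, the average of $\mathbb P_\nu(F_\nu)$ is still at least $1/44-1/100$.

The regret of the epoch is therefore at least $c\Delta\tau$. Summing over epochs and using the monotonicity of $\psi$ completes both proofs. ∎

### A.6 Proof of Corollary 1

After clipping $f$ to $[0,1]$, the class in question is that of the profile $a$ with $s$ ones followed by zeros.

If $B\ge C\ell^6sL$, then $b\ge(32\ell)^2$ and $b/(16L)\ge s$. The terms in $\psi$ vanish in Theorems 1 and 3, and Theorems 2 and 4 match the remaining terms.

Let $s'=3072\,\ell B/L$. If $B\le c\,sL/\ell^2$, then $\psi_{s'}(a)^2\ge(s-s')/s'\ge\ell$. Theorems 2 and 4 then give regret at least $cT$. ∎

### A.7 Proof of Proposition 2

Use the first construction of Appendix A.5 with $n=1$. Each observation is now a single reward, so the first bound in (6) improves to $\sum_\nu V_\nu\le4\Delta^2Q$. With $\Delta=\min\{1/2,\sqrt{K/(16\bar Q)}\}$, its expectation is at most $K/4\le|\mathcal H|/2$. The total regret is therefore at least $c\Delta T\ge c'\min\{T,T\sqrt{KL/B}\}$. ∎
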